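# SPARSE GRAPHS, NONLOCAL SCORES: TWO REGIMES OF THE OBSERVATION GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score-based structure learning recovers the graphs of a diffusion by fitting the score of its finite-gap transition and differentiating it. This presumes that a sparse system has a score that can be fitted. We show that the presumption holds at short observation gaps and fails at longer ones, with both thresholds independent of the dimension $D$. We consider additive-noise diffusions started in the unit cube, with bounded-degree dynamics graphs, uniform $C^2$ control of the drift, and well-conditioned innovations correlated within blocks of bounded size. At short gaps, each score coordinate is determined by a graph neighborhood, up to a mean-square error exponentially small in the radius. Score matching then reaches any fixed accuracy from $O(\log D)$ independent transitions in polynomial time. At longer gaps, for a sufficiently large constant degree, we construct stable acyclic systems whose scores cannot be approximated by any model in which each output reads at most a small constant fraction of the terminal coordinates. Under the noisy 3-XOR assumption, no polynomial-time procedure approximates these scores, even when given the true drift. Their graphs can nevertheless be recovered from $O(\log D)$ transitions started at the origin.

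## 1 INTRODUCTION

A network in which every variable responds to a few others has a short description. Data recorded at finite gaps reveal that description only through the transition law, which integrates over everything that happened between observations. CAST (Anonymous, 2027) fits the score of this law and reads two graphs from its Jacobian: a directed dynamics graph and an undirected graph of synchronous innovation dependence. Related methods infer neural circuits from fitted scores (Kinger et al., 2026). The recovery theorem for CAST takes the accuracy of the fitted score as a hypothesis. It leaves open whether that accuracy can be achieved in a large network.

There is a natural reason to expect that it can. In bounded time, influence travels only a short distance through a sparse network, so conditional means are approximately local at every fixed gap. The score, however, is a conditional expectation given *all* terminal coordinates. Computing it requires inference about the unobserved path, and that inference may need evidence from the whole network.

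We show that both behaviors occur within one class of systems, at gaps that do not grow with the dimension. The class, defined in Section 2, has bounded degrees, bounded drift derivatives, and well-conditioned innovation blocks of bounded size.

**Contributions.** **(i)** Below a constant gap, we prove that the score is exponentially local in mean square. It can then be learned to any fixed accuracy from $O(\log D)$ independent transitions with irregular gaps, without knowing either graph. **(ii)** Above a second constant gap, and for a large constant degree, we prove an unconditional lower bound of order $D$ on the number of coordinates that a score model must read. **(iii)** In the same regime, assuming that noisy 3-XOR is hard, we rule out every polynomial-time score estimator. For transitions from the origin, the obstruction extends to the curvature block, although the graphs remain easy to learn.

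## 2 PRELIMINARIES

**Model and observations.** Let

$$
dX_t=F(X_t)\,dt+\Sigma^{1/2}dW_t,\qquad X_0=x\in[-1,1]^D. \tag{1}
$$

For $i\ne j$, the dynamics graph $G_{\rm dyn}$ contains $i\to j$ when $\partial_iF_j\not\equiv0$. The synchronous graph $G_{\rm inst}$ is the off-diagonal support of $\Sigma^{-1}$. The class $\mathcal S(d)$ consists of the systems, in any dimension, with the following properties:

- $F\in C^2$, $|F_j(0)|\le1$, and all first and second partial derivatives of each $F_j$ are bounded by $1$ in absolute value.
- $G_{\rm dyn}$ has in-degrees and out-degrees at most $d$.
- Each connected component of $G_{\rm inst}$ has at most $d$ nodes, and $d^{-1}I\preceq\Sigma\preceq dI$.

Feedback and nonreversible drifts are allowed.

**Transition scores.** Following Anonymous (2027), fix a noise level $\bar\alpha\in(0,1]$ and set

$$
Z=\frac{X_\Delta-x}{\sqrt\Delta},\qquad U=\sqrt{\bar\alpha}\,Z+\sqrt{1-\bar\alpha}\,\varepsilon,\qquad s(u\mid x,\Delta)=\nabla_u\log p(u\mid x,\Delta). \tag{2}
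$$

Here $\varepsilon\sim\mathcal N(0,I)$ is independent of $X$, and $p$ is the density of $U$. The choice $\bar\alpha=1$ gives the unperturbed score. The *curvature block* is $\partial_us$. For a set $A\ni j$, write $s_j^A$ for the $j$th coordinate of the score of the marginal $U_A$. Let $A_r(j)$ be the ball of radius $r$ about $j$ in the undirected union of the two graphs.

**Computational assumption.** Only the computational lower bounds use the following standard, unproved assumption, a constant-noise form of the sparse parity assumption of Alekhnovich (2003).

**Assumption 2.1** (Noisy 3-XOR)**.** *Fix any $\kappa_0>0$ and $p_0\in(0,1/2)$. Draw uniform signs $\sigma\in\{\pm1\}^N$ and $\lceil\kappa_0N\rceil$ independent uniform three-element subsets of $[N]$. Label each subset by the product of its signs, flipped independently with probability $p_0$. Every polynomial-size circuit family has advantage $o(1)$ in distinguishing these labeled subsets from subsets with independent uniform labels.*

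## 3 METHOD

### 3.1 Score matching on few coordinates

A *dictionary of order $K$* is a finite set of bounded functions. Each takes as arguments the gap, at most $K$ coordinates of $x$, and at most $K$ coordinates of $u$. Each is smooth in $u$ with bounded gradient. A *candidate* is a dictionary function together with a choice of coordinates. Given $N$ transitions, define

$$
\widehat s_j\in\arg\min_{f\text{ candidate}}\ \frac1N\sum_{\ell=1}^N\big(f^2+2\partial_{u_j}f\big)\big(U^{(\ell)},x^{(\ell)},\Delta^{(\ell)}\big). \tag{3}
$$

This is the objective of Hyvärinen (2005), applied one coordinate at a time. Exhaustive search over all $j$ takes $O(ND^{2K+1})$ dictionary evaluations.

### 3.2 A network that records parities between observations

The lower bounds use $n$ inputs $I_i$, $m$ clocks $H_k$, and $m$ outputs $V_k$. Here $m=\kappa n$ with $\kappa=10^6$, so $D=n+2m$. Draw independent uniform six-element sets $E_1,\dots,E_m\subset[n]$. Call $k$ *active* if no element of $E_k$ belongs to more than $d_0=36000\kappa$ of these sets. With independent Brownian motions, let

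$$
\begin{aligned}
dI_i&=-I_i\,dt+dW_i,\\
dH_k&=(M-H_k)\,dt+dW_k',\\
dV_k&=\Big[-V_k/T+\mathbf 1_{\{k\text{ active}\}}\,g(H_k/M)\prod_{i\in E_k}\psi(I_i)\Big]dt+dW_k''.
\end{aligned} \tag{4}
$$

The function $\psi$ is a smoothed sign and $g$ is a smooth bump. They and the constants $T,M$ are chosen in Appendix C, independently of $n$.

As a clock passes through the bump, its output records the parity of six input signs. By the next observation, the inputs have almost forgotten those signs, while the outputs still hold the parities in Gaussian noise. The exact score removes nearly all of that noise, which requires combining the outputs to decode a sparse parity code.

Full observation complicates this argument. The terminal inputs leak information about the recorded signs, and a constant fraction of the components malfunction. The proof confines both effects to a small revealed set of inputs. Outside that set, the parity problem remains exactly uniformly random.

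## 4 THEORY

### 4.1 Short gaps: locality and learning

**Theorem 4.1** (Dimension-free locality)**.** *For every $d$ there are $\Delta_0,C>0$ such that, for every system in $\mathcal S(d)$, every $x\in[-1,1]^D$, $\Delta\le\Delta_0$ and $\bar\alpha\in(0,1]$,*

$$
\mathbb E\big(s_j-s_j^{A_r(j)}\big)^2\le C\,2^{-r}\qquad\text{for all }j\text{ and }r\ge0. \tag{5}
$$

Thus mean-square error $\delta$ requires only $O(\delta^{-c})$ terminal coordinates, where $c$ depends on $d$. Appendix A gives the proof.

**Theorem 4.2** (Learning the gap-conditioned score)**.** *For every $d$, $\bar\alpha$ and $\delta>0$ there are a dictionary and a constant $C'$, both independent of $D$, with the following property. Take any system in $\mathcal S(d)$ and any law of $(x,\Delta)$ on $[-1,1]^D\times(0,\Delta_0]$. From $N\ge C'\log(2D/\zeta)$ independent transitions, estimator (3) satisfies*

$$
\max_j\mathbb E(\widehat s_j-s_j)^2\le\delta
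$$

*with probability at least $1-\zeta$. The expectation is over a fresh transition from the same law.*

Appendix B gives the proof.

### 4.2 Longer gaps: nonlocality and hardness

An *efficient procedure* is a randomized polynomial-size circuit family. It receives the sets $E_k$, which determine the drift, together with polynomially many independent training transitions and a test triple $(x,\Delta,U)$. Training and test transitions have the same law, and real numbers are supplied to polynomially many bits. This covers any polynomial-time method of training and evaluating a score network.

**Theorem 4.3** (Failure at a constant gap)**.** *There is an absolute constant $\gamma>0$, and for each $\bar\alpha\in(0,1]$ a constant $\Delta_1$, such that the following holds. For every $\Delta_*\ge\Delta_1$, a rescaling of (4) gives random systems in $\mathcal S(d_0)$ with $\Sigma=I$ and no directed path of two edges. Let $(x,\Delta)$ have any law on $[-1,1]^D\times[\Delta_*,2\Delta_*]$, independent of the sets $E_k$. For all large $n$,*

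$$
\frac1D\,\mathbb E\|\widehat s-s\|^2\ge10^{-3} \tag{6}
$$

*in each of the following cases.*

*(a) Each $\widehat s_j$ reads at most $\gamma D$ coordinates of $U$. The function and the chosen coordinates may depend arbitrarily on the system, $x$ and $\Delta$.*

*(b) Assumption 2.1 holds and $\widehat s$ is computed by an efficient procedure.*

The expectation includes the random system. Since the estimator in (a) may be optimized for each system, (a) also yields deterministic systems for which every such estimator fails. Appendix C gives the proof.

### 4.3 Consequences for structural readouts

**Corollary 4.4.** *(i) On the event in Theorem 4.2, the learned pooled curvature $-\mathbb E\,\partial_u\widehat s$ is within $C(d)\sqrt\delta$ of the Fisher information $\mathbb E[ss^\top]$ in every entry.*

*For the systems of Theorem 4.3, with $x=0$ and $\Delta=\Delta_*$:*

*(ii) Suppose Assumption 2.1 holds, and an efficient procedure fits a $C^1$ function $\widehat s$ and evaluates its coordinates to within $1/D$. Then $D^{-1}\mathbb E\|\partial_u\widehat s-\partial_us\|_F^2\ge c(\bar\alpha)>0$ for large $D$.*

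*(iii) A learner who knows the form of (4), but not the sets $E_k$, can recover the graphs with high probability from $O(\log D)$ transitions in polynomial time.*

By (i), the pooled synchronous readout needs no separate bound on derivative error at short gaps. By (ii), the uniform derivative error in Theorem D.2 of Anonymous (2027) cannot in general be made small by efficient training at longer gaps. By (iii), this obstruction belongs to the score and not to graph recovery. Appendix D gives the proof.

## 5 RELATED WORK

**Locality of interacting diffusions.** Path laws of locally interacting diffusions have a spatial Markov property, which their time marginals generally lack (Lacker et al., 2021). Gibbsianness of time marginals can hold at short times and be lost later (van Enter et al., 2002). The closest precedents for Theorem 4.1 are the short-time cluster expansions of Dereudre & Roelly (2005) and Redig et al. (2010), which treat lattices under further conditions on the drift. Our estimate is an average over transitions. It covers arbitrary bounded-degree graphs and unbounded nongradient drifts. The proof combines Bismut's integration by parts (1981) with cluster swapping (Sheffield, 2005), using auxiliary bonds as in Edwards & Sokal (1988). Duplicated variables were used for unbounded disorder by von Dreifus et al. (1995).

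**Locality and hardness of scores.** In generative modeling, Gottwald et al. (2025), Hu et al. (2025) and Zhang et al. (2026) relate local scores to Markov structure in the data. Computational obstacles to score estimation appear in Chen et al. (2023) and Song (2024), and Ghio et al. (2024) study related barriers in spin glasses. The idea that pseudorandomness obstructs denoising comes from this literature. Sparse parities are a familiar source of limited independence and pseudorandomness (Mossel et al., 2006; Applebaum et al., 2008), and our revealed set is a closure of the kind used by Alekhnovich et al. (2005). Theorem 4.3 places the obstruction in the constant-time transition of a known, fully observed, bounded-degree diffusion with nondegenerate noise at every node.

## 6 DISCUSSION AND CONCLUSION

In $\mathcal S(d)$, sparsity makes the transition score learnable up to a fixed gap, however large the network is. Beyond a second fixed gap, the score can depend on the network as a whole. This failure is distinct from the spurious edges caused by multihop propagation, since the hard systems have no two-edge paths.

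The results have several limits. The constants are large, the dictionary comes from compactness, and no sharp threshold between $\Delta_0$ and $\Delta_1$ is identified. The positive results require synchronous components of bounded size. The hard systems start away from equilibrium, so the case of stationary starting states remains open. Finally, an inaccurate score may still rank edges correctly. The lower bounds concern score accuracy and the guarantees that rely on it.

## REFERENCES

M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

M. Alekhnovich, E. Hirsch, and D. Itsykson. Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas. *J. Automated Reasoning*, 35, 2005.

Anonymous. One transition score, two graphs: Untangling dynamics and synchronous innovation dependence. Submission to ICLR, 2027.

B. Applebaum, Y. Ishai, and E. Kushilevitz. On pseudorandom generators with linear stretch in NC⁰. *Computational Complexity*, 17, 2008.

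J.-M. Bismut. Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. *Z. Wahrsch. Verw. Gebiete*, 56, 1981.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

D. Dereudre and S. Roelly. Propagation of Gibbsianness for infinite-dimensional gradient Brownian diffusions. *J. Stat. Phys.*, 121, 2005.

H. von Dreifus, A. Klein, and J. F. Perez. Taming Griffiths' singularities. *Comm. Math. Phys.*, 170, 1995.

R. Edwards and A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 38, 1988.

A. van Enter, R. Fernández, F. den Hollander, and F. Redig. Possible loss and recovery of Gibbsianness during the stochastic evolution of Gibbs measures. *Comm. Math. Phys.*, 226, 2002.

D. Ghio, Y. Dandi, F. Krzakala, and L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*, 121, 2024.

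G. Gottwald, S. Liu, Y. Marzouk, S. Reich, and X. Tong. Localized diffusion models. Preprint, 2025.

F. Hu, G. Liu, Y. Zhang, and X. Gao. Local diffusion models and phases of data distributions. Preprint, 2025.

A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 6, 2005.

S. Kinger, J. Bertram, L. Dyballa, E. Yemini, and S. Zucker. Inferring active neural circuits using diffusion scores. arXiv:2605.02852, 2026.

D. Lacker, K. Ramanan, and R. Wu. Locally interacting diffusions as Markov random fields on path space. *Stoch. Process. Appl.*, 140, 2021.

E. Mossel, A. Shpilka, and L. Trevisan. On ε-biased generators in NC⁰. *Random Structures & Algorithms*, 29, 2006.

F. Redig, S. Roelly, and W. Ruszel. Short-time Gibbsianness for infinite-dimensional diffusions with space-time interaction. *J. Stat. Phys.*, 138, 2010.

S. Sheffield. *Random Surfaces*. Astérisque 304, 2005.

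M. J. Song. Cryptographic hardness of score estimation. *NeurIPS*, 2024.

Y. F. Zhang, F. Hu, G. Liu, M. Okyay, and X. Gao. Concurrence of symmetry breaking and nonlocality phase transitions in diffusion models. arXiv:2605.04830, 2026.

# APPENDIX

## A PROOF OF LOCALITY AT SHORT GAPS

In this appendix, constants $C$ depend only on $d$.

### A.1 Whitened paths and a local formula for the score

Call the components of $G_{\rm inst}$ *sites*. The matrix $\Sigma$ is block diagonal over sites. For $t\in[0,1]$, the process $Y_t=\Sigma^{-1/2}(X_{\Delta t}-x)/\sqrt\Delta$ solves

$$
dY=b(Y)\,dt+dW,\qquad b(y)=\sqrt\Delta\,\Sigma^{-1/2}F\big(x+\sqrt\Delta\,\Sigma^{1/2}y\big).
$$

The block $b_w$ depends on a set of sites $S_w\ni w$. With $d'=d^2+1$, each $S_w$ has at most $d'$ elements, and each site lies in at most $d'$ such sets. Two sites are *adjacent* if they lie in a common $S_w$. For $\Delta\le1$ and $\eta=C\sqrt\Delta$, the first and second derivatives of $b_w$ are bounded by $\eta$, and

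$$
|b_w(y)|\le\eta\Big(1+\sum_{v\in S_w}|y_v|\Big). \tag{7}
$$

Let $\omega_v$ consist of the path $Y_v$ and the noise $\varepsilon_v$, so that $U_v$ is a function of $\omega_v$. Let $P$ be the law of $\omega$. Let $Q$ be its law when $b=0$, which is a product over sites. Girsanov's theorem gives

$$
\frac{dP}{dQ}=\prod_we^{h_w},\qquad h_w=\int_0^1b_w(Y)\cdot dY_w-\frac12\int_0^1|b_w(Y)|^2dt.
$$

The functional $h_w$ depends only on $\omega_{S_w}$, and $\mathbb E_Q|h_w|\le C\eta$. Such functionals are defined $Q$-almost surely. Every law under which we evaluate them is absolutely continuous with respect to $Q$.

**Lemma A.1.** *Let node $j$ belong to site $o$, and let $B_1$ be the set of sites within distance one of $o$. There is a function $G$ of $\omega_{B_1}$ with $\mathbb EG^4\le C$ such that*

$$
\mathbb E[Gf(U)]=-\mathbb E\,\partial_jf(U)
$$

*for every bounded $C^1$ function $f$ with bounded gradient. Hence $s_j^A=\mathbb E[G\mid U_A]$ for every $A\ni j$.*

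*Proof.* Let $\xi$ be a vector supported on site $o$, with $|\xi|\le C$. Put

$$
a^\theta_t=\theta\xi+b(Y_t)-b(Y_t+\theta t\xi),\qquad M^\theta=\exp\Big(-\int a^\theta\cdot dW-\frac12\int|a^\theta|^2dt\Big).
$$

Since $|a^\theta|\le C|\theta|$, Girsanov's theorem shows that $(Y_t+\theta t\xi)_t$ has, under $M^\theta P$, the law of $Y$ under $P$. Differentiating $\mathbb E[M^\theta f(Y_1+\theta\xi)]=\mathbb Ef(Y_1)$ at zero gives

$$
\mathbb E[\Gamma_\xi f(Y_1)]=-\mathbb E\,\partial_\xi f(Y_1),\qquad \Gamma_\xi=-\int_0^1\big(\xi-t\nabla b(Y)\xi\big)\cdot\big(dY-b(Y)dt\big).
$$

The integrand is bounded, and $\Gamma_\xi$ involves only sites in $B_1$. Take $\xi=\Sigma^{-1/2}e_j$ and $G=\sqrt{\bar\alpha}\,\Gamma_\xi-\sqrt{1-\bar\alpha}\,\varepsilon_j$. The two terms contribute $-\bar\alpha\,\mathbb E\partial_jf(U)$ and, by Gaussian integration by parts, $-(1-\bar\alpha)\mathbb E\partial_jf(U)$. □

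### A.2 The cost of conditioning on the rest of the network

**Lemma A.2.** *Let $\eta$ be sufficiently small. For any set $R$ of sites and any $\sigma$-field $\mathcal G\subset\sigma(\omega_{R^c})$, the conditional law of $\omega_R$ given $\mathcal G$ has a density $g$ with respect to $Q_R$ satisfying $\mathbb E\int g^3\,dQ_R\le C^{|R|}$.*

*Proof.* Write $Y_v^*=\sup_t|Y_v(t)|$, and define $W_v^*$ likewise. Let $\mathsf M_{wv}=\mathbf 1\{v\in S_w\}$. By (7),

$$
Y^*\le W^*+\eta\mathbf 1+\eta\mathsf MY^*
$$

entrywise. If $\eta d'\le1/2$, the matrix $(I-\eta\mathsf M)^{-1}$ is nonnegative, with row and column sums at most $2$. For any set $J$ of sites, Cauchy–Schwarz gives

$$
\sum_{w\in J}(Y_w^*)^2\le\sum_vc_v(W_v^*+1)^2,\qquad0\le c_v\le4,\quad\sum_vc_v\le4|J|.
$$

The $W_v^*$ are independent with Gaussian tails. By Jensen's inequality, for some $\theta_0=\theta_0(d)>0$,

$$
\mathbb E\exp\Big(\theta_0\sum_{w\in J}(Y_w^*)^2\Big)\le\prod_v\Big(\mathbb Ee^{4\theta_0(W_v^*+1)^2}\Big)^{c_v/4}\le C^{|J|}. \tag{8}
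$$

By convexity it suffices to treat $\mathcal G=\sigma(\omega_{R^c})$. Let $h$ be the sum of the $h_w$ for which $S_w$ meets $R$. There are at most $d'|R|$ terms, and $g=e^h/\int e^hdQ_R$. Cauchy–Schwarz and Jensen give

$$
\mathbb E\int g^3dQ_R=\mathbb E_Pg^2\le\big(\mathbb E_Pe^{4h}\big)^{1/2}\Big(\mathbb E_P\int e^{-4h}dQ_R\Big)^{1/2}.
$$

Both factors involve $\mathbb Ee^{\pm4h(\bar Y)}$. In the first, $\bar Y=Y$. In the second, $\bar Y$ is $Y$ with the paths in $R$ replaced by fresh Brownian motions.

In either case, $d\bar Y_w=\beta_wdt+d\bar W_w$, where the $\bar W_w$ are independent Brownian motions and $\beta_w$ is $b_w(Y)$ or zero. Let $\mathcal M$ be the martingale part of $h(\bar Y)$. Since $\mathbb E\exp(\pm8\mathcal M-32\langle\mathcal M\rangle)\le1$, Cauchy–Schwarz yields

$$
\big(\mathbb Ee^{\pm4h(\bar Y)}\big)^2\le\mathbb E\exp\Big(C\sum_{w:\,S_w\cap R\ne\emptyset}\int_0^1\big(|b_w(\bar Y)|^2+|b_w(Y)|^2\big)dt\Big).
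$$

For small $\eta$, this is at most $C^{|R|}$ by (7), (8), and the Gaussian tails of the fresh paths. □

### A.3 Swapping two copies of the path

Let $B$ be the set of sites within distance $\rho\ge1$ of $o$. Let $\mathbf P$ be the law of two copies $(\omega,\omega')$ of $P$ that share $U_B$ and are conditionally independent given $U_B$. Define $\mathbf Q$ from $Q$ in the same way. Then

$$
\frac{d\mathbf P}{d\mathbf Q}=\frac1{\varrho(U_B)}\prod_w\mathcal W_w,\qquad \mathcal W_w=e^{h_w(\omega)+h_w(\omega')},\qquad\varrho=\mathbb E_Q\Big[\frac{dP}{dQ}\,\Big|\,U_B\Big].
$$

Lemma A.1 and conditional independence give

$$
\mathbb E(s_j-s_j^B)^2=\tfrac12\,\mathbf E\big[(G(\omega)-G(\omega'))(s_j(U)-s_j(U'))\big]. \tag{9}
$$

For a set $J$ of sites, let $\tau_J$ exchange $\omega_v$ and $\omega_v'$ for all $v\in J$. The measure $\mathbf Q$ is a product over sites and is invariant under every $\tau_J$. Set

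$$
m_w=\min_J\mathcal W_w\circ\tau_J,\qquad\chi_w=1-m_w/\mathcal W_w.
$$

The function $m_w$ is invariant under all swaps. Given $(\omega,\omega')$, declare each $w$ *open* independently with probability $\chi_w$. The joint density of the two copies and the open set $\mathcal O$ is

$$
\varrho(U_B)^{-1}\prod_{w\in\mathcal O}(\mathcal W_w-m_w)\prod_{w\notin\mathcal O}m_w. \tag{10}
$$

Let $\mathcal C$ be the smallest set that contains $B_1$ and contains $S_w$ whenever $w$ is open and $S_w$ meets it.

Fix $\mathcal O$ with $\mathcal C\subset B$. For each open $w$, the swap $\tau_{\mathcal C}$ exchanges all of $S_w$ or none of it, so it preserves $\mathcal W_w$. It fixes $U$ and $U'$, because these agree on $B$. It therefore preserves (10), while exchanging $G(\omega)$ and $G(\omega')$. Such an $\mathcal O$ contributes zero to (9). Hölder's inequality now gives

$$
\mathbb E(s_j-s_j^B)^2\le2\|G\|_4^2\,\mathbf P(\mathcal C\not\subset B)^{1/2}. \tag{11}
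$$

**Lemma A.3.** *If $S_{w_1},\dots,S_{w_\ell}$ are disjoint, the probability that $w_1,\dots,w_\ell$ are all open is at most $(C\eta^{1/3})^\ell$.*

*Proof.* We have $0\le\chi_w\le1$ and $\chi_w\le\log(\mathcal W_w/m_w)$. The logarithm is at most four times the largest value of $|h_w|$ over the $2^{|S_w|}$ ways of mixing the two copies on $S_w$. Under $\mathbf Q$, every such mixture has law $Q$. Hence $\mathbb E_{\mathbf Q}\chi_w^3\le C\eta$. By independence,

$$
\Big\|\prod_i\chi_{w_i}\Big\|_{L^3(\mathbf Q)}\le(C\eta)^{\ell/3}.
$$

Let $R=\bigcup_iS_{w_i}$ and condition on $U_{B\setminus R}$. Let $g$ be the conditional density of $\omega_R$, and put $\bar g=\mathbb E_Q[g\mid U_{R\cap B}]$. The pair $(\omega_R,\omega_R')$ has conditional density $g(\omega_R)g(\omega_R')/\bar g$ with respect to $\mathbf Q_R$. Conditional Hölder gives

$$
\mathbb E_Q[g^{3/2}\mid U_{R\cap B}]\le\bar g^{3/4}\,\mathbb E_Q[g^3\mid U_{R\cap B}]^{1/4}.
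$$

Consequently,

$$
\int\Big(\frac{g(\omega_R)g(\omega_R')}{\bar g}\Big)^{3/2}d\mathbf Q_R\le\Big(\int g^3dQ_R\Big)^{1/2}.
$$

Apply Hölder with exponents $3/2$ and $3$, average over $U_{B\setminus R}$, and use Lemma A.2 with $|R|\le d'\ell$. □

*Proof of Theorem 4.1.* If $\mathcal C\not\subset B$, there are distinct open indices $w_1,\dots,w_\rho$ such that $S_{w_1}$ meets $B_1$ and consecutive sets $S_{w_i}$ intersect. There are at most $C^\rho$ such sequences. Each contains at least $\rho/d'^2$ indices with disjoint sets. For small $\eta$, Lemma A.3 gives

$$
\mathbf P(\mathcal C\not\subset B)\le C^\rho(C\eta^{1/3})^{\rho/d'^2}.
$$

The nodes of $B$ lie in $A_{C_1(\rho+1)}(j)$ for some integer $C_1=C_1(d)$. Choose $\Delta_0$ so that the last display is at most $4^{-C_1\rho}$, and take $\rho=\lfloor r/C_1\rfloor-1$. Enlarging the conditioning set can only reduce the mean-square error, so (11) proves (5). If $\rho<1$, use $\mathbb Es_j^2\le C$. □

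## B PROOF OF THE LEARNING GUARANTEE

Constants may now depend on $d,\bar\alpha,\delta$. We may assume $(d+1)\Delta_0\le1/2$. Choose $r$ so that (5) is at most $\delta/4$, and put $A=A_r(j)$. The size of $A$ is bounded.

**A finite family for fixed $(x,\Delta)$.** For each possible size of $A$, consider the densities $p$ of $U_A$ over all systems, dimensions, starting states and gaps $\Delta\le\Delta_0$. List coordinate $j$ first. By (8) and Lemma A.1,

$$
\int|u|^2p\le C,\qquad\int|\nabla p/p|^4p\le C. \tag{12}
$$

Their gradients also satisfy $\|\nabla p(\cdot+a)-\nabla p\|_{L^1}\le C|a|$ for $|a|\le1$. To see this, apply the Girsanov shift of Lemma A.1 in a second direction $\xi'$, supported on one site. For $|f|\le1$ and $|\theta|\le1$,

$$
\big|\mathbb E\big[\Gamma_\xi(Y)\big(f(Y_1)-f(Y_1+\theta\xi')\big)\big]\big|\le\mathbb E\big|M^\theta\Gamma_\xi(Y+\theta t\xi')-\Gamma_\xi(Y)\big|\le C|\theta|.
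$$

The last step uses $\|M^\theta-1\|_2\le C|\theta|$, the Itô isometry, and the Lipschitz bound on $\nabla b$. The blockwise linear map, Gaussian convolution and marginalization leading to $U_A$ preserve the estimate up to constants.

By the Kolmogorov–Riesz criterion, these densities have compact closure in $W^{1,1}$. Fatou's lemma extends (12) to the closure.

The Fisher information $\int(\partial_jp)^2/p$ is continuous on this closure. Indeed, $(a,b)\mapsto\min(a^2/b,L|a|)$ extends to a Lipschitz function on $\mathbb R\times[0,\infty)$. By (12), using it in place of $a^2/b$ changes the integral by at most $C/L^2$. Hence, for each $f\in C_c^\infty$, the map

$$
p\longmapsto\int(f-\partial_jp/p)^2p=\int(f^2+2\partial_jf)p+\int(\partial_jp)^2/p
$$

is continuous. For each $p$, some $f$ makes it smaller than $\delta/4$. Compactness gives a finite family $\mathcal F_0$ that does so for all $p$. Since $s_j^A$ is an orthogonal projection of $s_j$, for every $(x,\Delta)$ we obtain

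$$
\min_{f\in\mathcal F_0}\mathbb E\big(f(U_A)-s_j\big)^2\le\delta/2.
$$

**Dependence on $(x,\Delta)$.** Couple the processes

$$
Z_t=\sqrt\Delta\int_0^tF(x+\sqrt\Delta Z_\tau)\,d\tau+\Sigma^{1/2}W_t
$$

for two parameter pairs, using the same $W$ and $\varepsilon$. Let $\mathrm{pa}^+(i)$ consist of $i$ and its parents. The quantities $\epsilon_i=\sup_{t\le1}\mathbb E|Z_{t,i}-Z_{t,i}'|$ are uniformly bounded and satisfy

$$
\epsilon_i\le C|\sqrt\Delta-\sqrt{\Delta'}|+C\max_{k\in\mathrm{pa}^+(i)}|x_k-x_k'|+\tfrac12\max_{k\in\mathrm{pa}^+(i)}\epsilon_k.
$$

Suppose the square roots of the gaps, and the starting coordinates in $A_{r+r'}(j)$, differ by at most $a$. Iterating gives $\epsilon_i\le C(a+2^{-r'})$ for $i\in A$.

Each $f^2+2\partial_jf$, for $f\in\mathcal F_0$, is Lipschitz. Partition $(\sqrt\Delta,x_{A_{r+r'}(j)})$ into cells of side $a$. For suitable constants $a$ and $r'$, each of these functions has an expectation that varies by at most $\delta/8$ on each cell.

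Let the dictionary consist of all assignments of members of $\mathcal F_0$ to cells, for all possible sizes of the two balls. It is finite and independent of $D$. Assigning to each cell the best function at one of its points gives a candidate with error at most $3\delta/4$ at every $(x,\Delta)$.

**Selection.** There are at most $CD^{2K+1}$ pairs of a coordinate and a candidate, and the losses in (3) are uniformly bounded. By Hoeffding's inequality, with the stated sample size and probability, every empirical loss is within $\delta/8$ of its mean. That mean is $\mathbb E(f-s_j)^2-\mathbb Es_j^2$. The minimizers therefore have error at most $\delta$. This proves Theorem 4.2. □

## C PROOF OF THE LOWER BOUNDS

### C.1 Parameters and rescaling

Put $\lambda=1/(512e^5\kappa)$ and $\beta=\lambda/16$. We first analyze (4) at a gap $t\in[T,2T]$ and a start $x\in[-\theta,\theta]^D$.

**Inputs.** Let $J=[1,1+w]$, and let $\psi$ be smooth, odd, nondecreasing, and equal to the sign function outside $[-w,w]$. Put $\sigma_i=\operatorname{sgn}I_i(1)$. Call input $i$ *steady* if $|I_i|>w$ throughout $J$. Choose $w\in(0,1)$ so that this has probability at least $1-\beta/4$ when $x_i=0$.

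Let $\nu_\pm$ be the subprobability law of $I_i(t)$ on the event that $i$ is steady and $\sigma_i=\pm1$. When $x_i=0$, both converge in total variation to the same measure as $t\to\infty$. Also, the path law after time $1$ is continuous in $x_i$ in total variation. We can therefore choose $T\ge2$ and $\theta\in(0,1]$ so that

$$
2(\nu_+\wedge\nu_-)(\mathbb R)\ge1-\beta\qquad\text{for }t\ge T,\ |x_i|\le\theta.
$$

Using extra randomness, declare a steady input *concealed* with probability $\frac{d(\nu_+\wedge\nu_-)}{d\nu_{\sigma_i}}(I_i(t))$. Each input is concealed with probability at least $1-\beta$. Conditional on being concealed, its sign $\sigma_i$ is uniform and independent of $I_i(t)$.

**Outputs.** Take a nonzero smooth $g\ge0$ with compact support in $(1-e^{-1},1-e^{-1-w})$. Define

$$
\mu=\int_0^te^{-(t-\tau)/T}g(1-e^{-\tau})\,d\tau,\qquad v=\frac T2\big(1-e^{-2t/T}\big)+t\,\frac{1-\bar\alpha}{\bar\alpha}.
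$$

Normalize $g$ so that $\mu^2=v$ at $t=T$. On $[T,2T]$, $v$ grows by a factor of at most $2$ and $\mu^2$ falls by a factor of at most $e^2$. Thus

$$
v/15\le\mu^2\le v,\qquad\bar\alpha v/t\le1. \tag{13}
$$

After a known affine change with slope $\sqrt{t/\bar\alpha}$, the $k$th output coordinate of $U$ is

$$
O_k=S_k+N_k,\qquad S_k=\mathbf 1_{\{k\text{ active}\}}\int_0^te^{-(t-\tau)/T}g(H_k/M)\prod_{i\in E_k}\psi(I_i)\,d\tau.
$$

Given $(x,t)$, the $N_k\sim\mathcal N(0,v)$ are independent of one another and of the inputs, clocks and sets.

**Clocks.** Call clock $k$ *accurate* if $g(H_k/M)$ vanishes on $[0,2T]\setminus J$ and

$$
\Big|\int_0^te^{-(t-\tau)/T}g(H_k/M)\,d\tau-\mu\Big|\le\beta\mu.
$$

As $M\to\infty$, $H_k(\tau)/M\to1-e^{-\tau}$ uniformly on $[0,2T]$ in probability, uniformly over the starting states. Choose $M$ so that, for all $t\in[T,2T]$, the probability of inaccuracy is at most

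$$
\min\Big\{\frac\beta{2\kappa},\ \frac{\beta\mu^2}{(T\|g\|_\infty+\mu)^2}\Big\}.
$$

Write $\sigma_{E}=\prod_{i\in E}\sigma_i$ and $c_k^*=\mu\,\sigma_{E_k}\mathbf 1_{\{k\text{ active}\}}$. With an accurate clock, $|S_k-c_k^*|$ is at most $\beta\mu$ if all six inputs are steady, and at most $(2+\beta)\mu$ otherwise. Hence

$$
\mathbb E(S_k-c_k^*)^2\le30\beta\mu^2. \tag{14}
$$

By Markov's inequality, $k$ is inactive with probability at most $36\kappa/d_0=0.001$.

**Rescaling.** With $\Lambda=\Delta_*/T$, replace $X_\tau$ by $\sqrt\Lambda X_{\tau/\Lambda}$. The new system has unit noise and drift $\Lambda^{-1/2}F(\cdot/\sqrt\Lambda)$, and its standardized increments are unchanged. Once $\Lambda$ exceeds a constant, it belongs to $\mathcal S(d_0)$, and starts in the unit cube correspond to starts in $[-\theta,\theta]^D$. This determines $\Delta_1$. It suffices to prove (6) for (4).

### C.2 An accurate score predicts the parities

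Condition on the sets and on $(x,t)$. Differentiating the Gaussian density in $O_k$ gives Tweedie's identity

$$
\bar S_k:=\mathbb E[S_k\mid U]=O_k+v\sqrt{\bar\alpha/t}\;s_k.
$$

Define $\widehat S_k$ by replacing $s_k$ with $\widehat s_k$, and let $\widehat b_k=\operatorname{sgn}\widehat S_k$, with $\operatorname{sgn}0=1$. By (13), $\|\widehat S-\bar S\|^2\le v\|\widehat s-s\|^2$.

The vector $c^*$ has at most $2^n$ possible values. Let $\widehat c$ be the one closest to $O$. Expanding $\|O-\widehat c\|^2\le\|O-c^*\|^2$ gives

$$
\|\widehat c-c^*\|\le2\|S-c^*\|+2\Xi,\qquad\Xi=\max\Big\{0,\ \max_{c\ne c^*}\frac{\langle N,c-c^*\rangle}{\|c-c^*\|}\Big\}.
$$

Since $\mathbb Ee^{\Xi^2/(4v)}\le2^{n+1/2}$, we have $\mathbb E\Xi^2\le5nv$. The conditional mean minimizes squared error, so

$$
\mathbb E\|\bar S-S\|^2\le\mathbb E\|\widehat c-S\|^2\le18\,\mathbb E\|S-c^*\|^2+40nv.
$$

If $k$ is active and $\widehat b_k\ne\sigma_{E_k}$, then $|\widehat S_k-c_k^*|\ge\mu$. Split $\widehat S-c^*$ as $(\widehat S-\bar S)+(\bar S-S)+(S-c^*)$, and apply (13) and (14). Averaging over all randomness, with $k$ uniform in $[m]$, gives

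$$
\Pr(\widehat b_k\ne\sigma_{E_k})\le0.001+1710\beta+\frac{1800}\kappa+\frac{45}m\mathbb E\|\widehat s-s\|^2\le0.004+\frac{45}m\mathbb E\|\widehat s-s\|^2. \tag{15}
$$

### C.3 Confining the leaked information

**Generating outputs from noisy labels.** Put $a_k=\sigma_{E_k}S_k$. Draw independent $N_k'\sim\mathcal N(0,v)$ and set

$$
r_k=|a_k+N_k'|,\qquad p_k=\big(1+e^{2|a_k|r_k/v}\big)^{-1}.
$$

Given $a_k$ and $r_k$, the number $p_k$ is the probability that $a_k+N_k'$ has sign opposite to $a_k$. We may therefore generate the outputs as

$$
O_k=\sigma_{E_k}\operatorname{sgn}(a_k)\,\zeta_k\,r_k,
$$

where the signs $\zeta_k$ are conditionally independent and equal $-1$ with probability $p_k$.

Choose $L>0$ with $\Pr(|N_k'|>L\sqrt v)\le\beta/(2\kappa)$. *Flag* $k$ if its clock is inaccurate or $|N_k'|>L\sqrt v$. Given $(x,t)$, flags are independent, have probability at most $\beta/\kappa$, and do not depend on the inputs or sets. For an unflagged $k$, we have $|a_k|\le2\sqrt v$, so

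$$
p_k\ge p:=\big(1+e^{4(2+L)}\big)^{-1},\qquad p<0.001.
$$

For every $k$, let the *label* $b_k$ be $\sigma_{E_k}$ flipped independently with probability $p$. For unflagged $k$, we can write

$$
O_k=b_k\operatorname{sgn}(a_k)\,\zeta_k'\,r_k. \tag{16}
$$

Here $\zeta_k'$ is a further conditionally independent flip, with probability $p_k'=(p_k-p)/(1-2p)\in[p_k-p,1/2]$.

**The revealed set.** Start with all unconcealed inputs and all elements of flagged sets $E_k$. While some $E_k$ has exactly one or two elements outside the current set, add those elements. The result $R$ is the smallest superset of the initial set for which no such step is available. Call $k$ *absorbed* if $E_k\subset R$. Every other $k$ is unflagged and has $3\le|E_k\setminus R|\le6$.

**Lemma C.1.** *With probability $1-o(1)$, $|R|<\lambda n$ and fewer than $\lambda n/4$ indices are absorbed.*

*Proof.* By concentration of independent indicators, the initial set has size at most $8\beta n=\lambda n/2$ with probability $1-o(1)$. For large $n$, the probability that some set of at most $\lambda n+2$ inputs contains at least $\lambda n/4$ of the $E_k$ is at most

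$$
(e/\lambda)^{\lambda n+2}\Big(\frac{4e\kappa}\lambda(2\lambda)^6\Big)^{\lambda n/4}=(e/\lambda)^2\,2^{-\lambda n/4}.
$$

Each step adds at most two inputs and absorbs a new index. If the size reached $\lambda n$, then at the first such moment the current set would be one of those just excluded. The same exclusion bounds the final number of absorbed indices. □

Let $\mathcal J$ record the following information:

- $(x,t)$, the concealment indicators, $R$, and every intersection $E_k\cap R$;
- the full paths of the inputs in $R$, and the terminal values of all inputs;
- all clock paths, all $N_k'$, and the perturbation noise on inputs and clocks.

**Lemma C.2.** *Given $\mathcal J$, the sets $E_k\setminus R$ are independent uniform subsets of $[n]\setminus R$ of the prescribed sizes. The signs outside $R$ are independent and uniform, and independent of those sets. Each $a_k$ is determined by $\mathcal J$ and by whether $k$ is active.*

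*Proof.* Replace each $E_k\setminus R$ by any subset of $[n]\setminus R$ of the same size. The initial set and all steps constructing $R$ use only absorbed sets, which are unchanged. No further step becomes available. So $R$ is unchanged, and all these replacements are equally likely.

The construction of $R$ uses the input paths only through the concealment indicators, and every input outside $R$ is concealed. This proves the claim about signs.

For absorbed $k$, all relevant paths are recorded. For any other $k$, the gate vanishes outside $J$, and $\sigma_i\psi(I_i)=1$ on $J$ for every $i\notin R$. Hence only recorded paths enter $a_k$. □

### C.4 Comparison with uniform labels

Define the *null experiment* by replacing $b_k$, for every unabsorbed $k$, with a fresh uniform sign and then applying (16). All other data, including training data, are unchanged.

In this experiment an unabsorbed label is seen only through the flip $\zeta_k'$. Any predictor therefore errs with conditional probability at least $p_k'\ge p_k-p$. Writing $\Phi$ for the standard normal distribution function,

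$$
\mathbb Ep_k=\mathbb E\,\Phi(-|a_k|/\sqrt v)\ge\Phi(-1-\beta)-\beta\ge0.158.
$$

By Lemma C.1, for uniform $k$ and large $n$,

$$
\Pr\nolimits_{\rm null}(\widehat b_k\ne b_k)\ge0.15. \tag{17}
$$

In the true experiment, (15) gives

$$
\Pr(\widehat b_k\ne b_k)\le0.005+\frac{45}m\mathbb E\|\widehat s-s\|^2. \tag{18}
$$

We will show that, in both cases of Theorem 4.3, these two probabilities differ by $o(1)$. Since $D=(2+10^{-6})m$, this yields $D^{-1}\mathbb E\|\widehat s-s\|^2\ge0.0016-o(1)$, which proves (6).

### C.5 Proof of Theorem 4.3(a)

Fix $\mathcal J$ with $|R|<\lambda n$. Consider $\ell\le n/18$ unabsorbed indices, whose residual sets have total size $q\in[3\ell,6\ell]$. If their symmetric difference is empty, their $q$ entries can be paired into equal values. There are at most $q^{q/2}$ pairings. By Lemma C.2, each has probability at most $(3/n)^{q/2}$ for large $n$.

Thus, for a sufficiently small absolute constant $\gamma'>0$, the probability that some nonempty family of at most $\gamma'n$ residual sets has empty symmetric difference is at most

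$$
\sum_{1\le\ell\le\gamma'n}\Big(\frac{e\kappa n}\ell\Big)^\ell\Big(\frac{18\ell}n\Big)^{3\ell/2}=\sum_{1\le\ell\le\gamma'n}\Big(18^{3/2}e\kappa\sqrt{\ell/n}\Big)^\ell=o(1).
$$

Outside this event, any $\gamma'n$ residual parities are linearly independent over $\mathbb F_2$. Given $\mathcal J$ and the sets, the corresponding labels are therefore independent and uniform.

The event $\widehat b_k\ne b_k$ involves at most $\gamma D+1$ labels, and their indices are fixed by this conditioning. Take $\gamma=\gamma'/(3\kappa)$. For large $n$, the event then has the same conditional probability in both experiments. □

### C.6 Proof of Theorem 4.3(b)

**Lemma C.3.** *Let $n'\in[n/2,n]$, and prescribe at most $\kappa n$ set sizes in $\{3,4,5,6\}$. Under Assumption 2.1, independent uniform subsets of $[n']$ of these sizes, labeled by parities of uniform signs with noise $p$, are indistinguishable from such subsets with uniform labels.*

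*Proof.* Take a 3-XOR instance with noise $p/4$ on four pools $A,B_1,B_2,B_3$, each of size $n'$. Equations contained in $A$ provide the sets of size three. For $q\in\{4,5,6\}$, multiply the labels of $q-2$ equations of the forms

$$
\{i_1,i_2,c_1\},\ \{c_1,i_3,c_2\},\ \dots,\ \{c_{q-3},i_{q-1},i_q\},\qquad i_l\in A,\ c_l\in B_l.
$$

The connecting signs cancel, leaving a noisy parity of $i_1,\dots,i_q$.

Each required type of equation has probability bounded below. Chains are assembled one connector at a time. Two lists of $n'$ independent uniform keys from a pool share $((1-e^{-1})^2+o(1))n'$ distinct keys in expectation. By the bounded-differences inequality, they share at least $n'/4$ with probability $1-o(1)$. Match one pair per shared key, and repeat with a constant number of fresh batches. This produces any required linear number of chains from $O(n')$ equations, using no equation twice.

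Matching inspects only the connector being matched, so the other entries keep their independent uniform laws. Discard chains with a repeated element of $A$, which affects an $O(1/n)$ fraction in expectation. The remaining sets are independent and uniform. Their label noises are independent and at most $p$, and additional flips make them exactly $p$. Uniform input labels give uniform output labels. A distinguisher for the output would therefore contradict Assumption 2.1. □

Suppose that, for an efficient procedure, the probabilities in (17) and (18) differ by a positive constant for infinitely many $n$.

First replace each integral $S_k$ in the training transitions by a rounded Riemann sum. A polynomial grid gives any inverse-polynomial accuracy in mean square. Because independent Gaussian noise is then added, the law of the training data changes by $o(1)$ in total variation. These data are now an efficiently computable function of the sets and of randomness independent of them.

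By averaging, fix a value of $\mathcal J$ with $|R|<\lambda n$ that preserves a constant difference. Fix also the index $k$ and all remaining randomness except the residual sets and their labels. Flips are represented by uniform random variables and fixed in the same way.

Given labeled residual sets, a circuit can now reconstruct every $E_k$, determine which indices are active, and multiply each residual label by the known sign $\sigma_{E_k\cap R}$. By Lemma C.2 and (16), each coordinate of the test observation is one of at most four fixed numbers, selected by activity and label. Their required bits, and the thresholds defining $\widehat b_k$, can be built into the circuit.

The circuit runs the procedure and reports whether $\widehat b_k\ne b_k$. Noisy parity labels give the true experiment, and uniform labels give the null experiment. This contradicts Lemma C.3 with $n'=n-|R|$. □

## D PROOF OF THE CONSEQUENCES FOR READOUTS

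**Part (i).** Integration by parts gives $-\mathbb E\,\partial_i\widehat s_j=\mathbb E[\widehat s_js_i]$. By Lemma A.1, $\mathbb Es_i^2\le C(d)$. Cauchy–Schwarz completes the proof.

**Part (ii).** The Jacobian of the drift in (4) has row and column sums bounded independently of $n$. By Grönwall's inequality, $U$ is a Lipschitz function of the driving Gaussian noise in the Cameron–Martin norm. The Gaussian Poincaré inequality therefore gives $U$ a Poincaré constant $C_P$ independent of $n$ and $\Delta_*$. The proof of Lemma A.1 also gives $\mathbb Es=0$ and $\mathbb E\|s\|^2\le CD$.

Condition on the system and the fitted function, and let $\bar s=\mathbb E\widehat s$. Then

$$
\mathbb E\|\widehat s-\bar s-s\|^2\le C_P\,\mathbb E\|\partial_u\widehat s-\partial_us\|_F^2.
$$

Subtract from $\widehat s$ its average over $D$ additional training transitions. The resulting estimator $\widetilde s$ is efficient and satisfies

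$$
\mathbb E\|\widetilde s-s\|^2\le8C_P\,\mathbb E\|\partial_u\widehat s-\partial_us\|_F^2+O(1).
$$

The last term accounts for the empirical mean of $s$ and the evaluation error. Apply Theorem 4.3(b).

**Part (iii).** The synchronous graph is empty. In the coordinates of (4), consider, for each output $k$ and six-element set $A$,

$$
\mathbb E\Big[V_k(T)\prod_{i\in A}\operatorname{sgn}I_i(T)\Big].
$$

Independence and sign symmetry make this zero unless $k$ is active and $A=E_k$. In that case it equals

$$
\int_0^Te^{-(T-\tau)/T}\,\mathbb Eg\big(H_k(\tau)/M\big)\,\Big(\mathbb E\big[\psi(I_1(\tau))\operatorname{sgn}I_1(T)\big]\Big)^6d\tau,
$$

which is a positive constant independent of $n$. The statistics are uniformly sub-Gaussian, and there are at most $D^7$ of them. Thresholding their averages over $O(\log D)$ transitions identifies every active output and its input set with high probability. These determine the dynamics graph. □
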